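# A Short Proof of the Privacy Theorem for Differentially Private Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DPLP framework of Ran et al. trains graph neural networks for link prediction under differential privacy. Its main theorem bounds the Rényi privacy loss of training in terms of the number of examples that one link can affect. The published proof delegates the hard step to a subsampling theorem of Wang, Balle and Kasiviswanathan, which rests on a divergence among three distributions. We give a self-contained proof using one random shuffle, Hölder's inequality and the binomial formula. It yields a stronger bound, in which every term of order three or higher is halved. We also reprove and sharpen the dependency counts that enter the theorem. Two counterexamples show that the conventions on preprocessing used tacitly in the original proofs cannot simply be dropped.

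**Index Terms**—Rényi differential privacy, Privacy amplification, Link prediction, Graph neural networks

## I. INTRODUCTION

A subgraph-based graph neural network (GNN) predicts a link from a small subgraph around its endpoints [15]. These subgraphs overlap, so one private link may influence many training examples. The DPLP framework [1] bounds their number by $M$ and adds Gaussian noise to the gradient of a random batch. Its main result, [1, Theorem 2], bounds the privacy loss by an expression that begins at order $\rho^2$, where $\rho$ bounds the probability that the batch contains an affected example.

Two kinds of argument are available for such bounds. **The first uses convexity alone** [4], [5]. It is short, but its bound is of order $\rho$. **The second expands the likelihood ratio** [2]. It reaches $\rho^2$, but needs an auxiliary privacy notion for triples of datasets, a subsampling result for that notion, and three lemmas converting back to Rényi privacy. The proof in [1] invokes the end result, [2, Theorem 9], which is moreover stated only for one changed record.

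We reach $\rho^2$ without the auxiliary notion. The following example shows why this is possible.

**Example 1.** *Shuffle ten examples, two of them affected, and take the first four as the batch. The batch always contains the first two unaffected examples. Learning that it also contains an affected example reveals nothing about which two these are. So a batch conditioned on that event can be matched with an unconditioned batch from which it differs in at most two examples.*

Conditioning therefore costs no more than changing the link does. We can use the actual output distribution as the reference throughout, and only ordinary Rényi moments appear. Our contributions are these:

- We prove the privacy theorem from first principles, with a smaller bound (Theorem 2). The whole proof is Appendix C, which uses no result of [1] or [2].
- We obtain the dependency counts of [1, Lemma 2 and Theorem 1] by counting nodes in a ball. For path subgraphs, the leading term of the original count turns out to be unnecessary (Theorem 1).
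- We state the conventions on which these results rely, and show that the claims of [1] can fail without them (Proposition 1).

Section II discusses earlier work and Section III fixes the setting. Sections IV and V treat dependency and privacy, and Section VI concludes. All proofs are in the Appendix. The separate utility statement [1, Theorem 3] is not considered.

## II. RELATED WORK

The closest work is that of Wang, Balle and Kasiviswanathan [2]. From it we keep the expansion of the likelihood ratio about 1, used earlier by Abadi et al. [6], and the elementary estimates for a squared difference. Schuchardt et al. [3] recover the bound of [2] through simultaneous couplings of several conditional distributions. What we add is the direct comparison of a conditioned output with the unconditioned one. It replaces the ternary divergence of [2] and its subsampling result.

Our other ingredients also have precedents. Splitting on whether a changed record is sampled is standard [8]. Bun et al. [9] use a similar Taylor estimate with a split by sign. Ganesh [10] conditions on an ordered sample of the unchanged records, which is close to our shuffle.

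Sharper accounting specific to Gaussian noise is known for a single record [11], [12] and for added or removed groups [10]. We do not aim to compete with it numerically.

For graphs, Daigavane et al. [4] note that limiting how many nodes each node samples does not limit how often a node is sampled. Yin et al. [13] note that graph-dependent negative sampling couples training examples. The stable degree projection in Corollary 1 is due to Blocki et al. [14].

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

All graphs are undirected and have the same nodes and node features. Two graphs are *neighboring* if they differ in one link. A graph is *$\theta$-bounded* if its degrees are at most $\theta$. Table I lists the other symbols.

TABLE I: Notations

| Notation | Description |
|---|---|
| $\Gamma_h(u)$ | Nodes within distance $h$ of $u$ |
| $\lambda$ | Negative sampling rate |
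| $N,\ m$ | Number of training examples, batch size |
| $C,\ \sigma$ | Clipping threshold, noise standard deviation |
| $x_+$ | $\max\{x,0\}$ |
| $\Lambda_j(p,p')$ | $\int p^j\,(p')^{1-j}$, for densities $p,p'$ |

### B. The DPLP Algorithm

DPLP first projects its input to a $\theta$-bounded graph: each node in turn, if it has more than $\theta$ remaining links, keeps a random $\theta$ of them. Each node $v$ then samples $\lambda\deg(v)$ non-neighbors. The links and the sampled pairs are the *targets*.

A target $(u,v)$ gives one *example*, consisting of the pair, a label saying whether it is a link, and a subgraph $S_{uv}$. Two extraction functions are used:

- $g_n$ returns the subgraph induced by $\Gamma_h(u)\cup\Gamma_h(v)$, where $h\ge1$.
- $g_p$ returns the union of the $u$–$v$ paths of lengths $2,\dots,k$. Here we set $h=\lfloor (k+1)/2\rfloor$.

An iteration draws $m$ examples uniformly without replacement and clips their gradients to norm at most $C$. It releases their sum plus $\mathcal N(0,\sigma^2\mathbb I)$ noise, and updates the model with this noisy sum. (Line 13 of [1, Algorithm 2] prints the noiseless sum, but the accompanying text specifies the noisy one.)

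### C. Problem Formulation

An algorithm is *$(\alpha,\varepsilon)$-Rényi DP* [7] if its output densities $P,Q$ on any two neighboring inputs satisfy $\Lambda_\alpha(P,Q)\le e^{(\alpha-1)\varepsilon}$.

**Definition 1** (Dependency Bound). *Two training sets are $M$-close if each has at most $M$ examples that the other lacks. A positive integer $M$ is a dependency bound if the training sets of neighboring inputs are always $M$-close. For random preprocessing, it suffices that this holds under some coupling.*

This is the role that $M$ plays in [1, Section III-E and Lemma 3]. We allow the two sets to have different sizes, both at least $m$. In that case $N$ may be any lower bound on the larger size with $N\ge m$. With the sensitivity $2CM$ used in [1], put

$$\varepsilon(j)=\frac{j(2CM)^2}{2\sigma^2},\qquad b_j=e^{(j-1)\varepsilon(j)},\qquad \rho=1-\binom{N-M}{m}\Big/\binom Nm ,$$

where $\rho=1$ if $N-M<m$.

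The claim of [1, Theorem 2] is that, for integers $\alpha\ge2$, one iteration satisfies

$$\Lambda_\alpha(P,Q)\le 1+\rho^2\binom\alpha2\min\{4(b_2-1),\,c_2b_2\}+\sum_{j=3}^{\alpha}\rho^j\binom\alpha j c_jb_j ,\tag{1}$$

and that the privacy parameter adds up over $T$ iterations. Here $c_j=\min\{2,(e^{\varepsilon(\infty)}-1)^j\}$. Gaussian noise has $\varepsilon(\infty)=\infty$, so $c_j=2$.

## IV. DEPENDENCY ANALYSIS

### A. From Contextual Neighbors to Dependency Bounds

As in [1], a target is a *contextual neighbor* of a link $(s,q)$ if its subgraph contains that link. Let $L$ consist of $(s,q)$ and its contextual neighbors. Let $L^+$ consist of $L$ and all targets containing $s$ or $q$. Call an extraction function *local* if deleting a link outside $S_{uv}$ never changes $S_{uv}$.

The sensitivity proof in [1] compares two $\theta$-bounded graphs with the same sampled pairs. We say that negatives are *fixed* if the targets are the links together with a list of pairs chosen independently of the graph. The next lemma covers both fixed and redrawn negatives.

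**Lemma 1.** *Both $g_n$ and $g_p$ are local. Let $G$ be $\theta$-bounded, and let $G'$ be $G$ without the link $(s,q)$. For every local extraction function, their training sets*

*(a) are $|L|$-close if negatives are fixed;*

*(b) can be coupled to be $|L^+|$-close under the sampler of Section III-B.*

*For $g_n$ we have $L^+=L$.*

*Proof.* See Appendix A. □

### B. Counting Contextual Neighbors

The counts in [1] allow each node at most $(1+\lambda)\theta$ targets. It is then enough to locate one endpoint of each target in $L^+$.

**Theorem 1.** *Let $G$ be $\theta$-bounded, with each node in at most $(1+\lambda)\theta$ targets. Then every link satisfies*

$$|L^+|\le(1+\lambda)\sum_{i=1}^{h+1}\theta^i\ \text{ for } g_n,\qquad |L^+|\le 2(1+\lambda)\sum_{i=1}^{h}\theta^i\ \text{ for } g_p.\tag{2}$$

*For $g_p$ with $k=2$, we have $|L|\le2\theta-1$ for any set of targets.*

*Proof.* See Appendix B. □

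**Remark.** The bounds $M_{g_n}$ and $M_{g_p}$ of [1] exceed those in (2) by $(1+\lambda)\sum_{i=1}^h\theta^i$ and $\theta^h\min\{(1+\lambda)\theta,\theta^h\}$, respectively. For $k=2$, the bound in [1] is $2\theta$. Theorem 1 therefore implies all three. With $\theta=40$, $\lambda=1$ and $k=4$, the path bound falls from 134,560 to 6,560.

## V. THEORETIC ANALYSES

### A. Privacy Analysis

**Theorem 2.** *Let $M$ be a dependency bound and $\alpha\ge2$ an integer. For every model and extraction function, each iteration of DPLP is $(\alpha,\varepsilon^*(\alpha))$-Rényi DP, where*

$$e^{(\alpha-1)\varepsilon^*(\alpha)}=1+\rho^2\binom\alpha2\min\{4(b_2-1),\,2b_2\}+\sum_{j=3}^{\alpha}\rho^j\binom\alpha j b_j .\tag{3}$$

*A run of $T$ iterations is $(\alpha,T\varepsilon^*(\alpha))$-Rényi DP. In particular, (1) holds.*

*Proof.* See Appendix C. □

Combining this with Section IV gives explicit guarantees.

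**Corollary 1.** *Let negatives be fixed, with at most $\lambda\theta$ listed pairs at each node. Let $M$ be an integer at least the applicable bound of Theorem 1, such as the value used in [1].*

*(a) On $\theta$-bounded graphs, Theorem 2 applies with this $M$.*

*(b) On arbitrary graphs, it applies with $3M$ if the following projection [14] is used: fix an order on node pairs, and keep a link when it is among the first $\theta$ links at both of its endpoints.*

*Proof.* See Appendix D. □

### B. Necessity of the Conventions

The proofs in [1] tacitly assume that no node lies in more than $(1+\lambda)\theta$ targets, and that the graphs still differ in one link after projection. The printed preprocessing guarantees neither property, and no proof can cover it without qualification.

**Proposition 1.** *For the preprocessing of Section III-B:*

*(a) the number of contextual neighbors in a $\theta$-bounded graph can exceed $M_{g_n}$ and $M_{g_p}$;*

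*(b) on inputs with degrees above $\theta$, inequality (1) can fail if $M$ bounds only the number of contextual neighbors in the projected graph.*

*Proof.* See Appendix E. □

## VI. CONCLUSION

The privacy theorem of DPLP rests on one fact: all but $M$ members of a batch can be chosen independently of whether the batch meets an affected example. This fact gives a short proof and a smaller bound. Applying the theorem to arbitrary graphs also requires stable preprocessing, such as that of Corollary 1. The effect of that preprocessing on prediction accuracy remains to be measured.

## VII. APPENDIX

### A. Proof of Lemma 1

For $g_p$, deleting a link outside $S_{uv}$ destroys none of the paths that form $S_{uv}$. For $g_n$, every path of length at most $h$ from $u$ or $v$ lies in $S_{uv}$. Such a deletion thus preserves the node set of $S_{uv}$ and the links it induces. So both functions are local. Under $g_n$, the subgraph of a target containing $s$ or $q$ contains $(s,q)$, so $L^+=L$.

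Projection leaves $G$ and $G'$ unchanged. By locality, a common target outside $L$ gives the same example in both.

(a) Every target of $G'$ is a target of $G$, and only $(s,q)$ can be lost. Hence every unshared example has its target in $L$.

(b) Give each node an independent uniform ordering of the other nodes. In both graphs, let $v$ sample its first $\lambda\deg(v)$ non-neighbors. Only $s$ and $q$ can choose differently. A node chosen by $s$ in $G'$ is either $q$ or also chosen by $s$ in $G$, and symmetrically for $q$. So every target of $G'$ is a target of $G$, and each lost target contains $s$ or $q$. Hence every unshared example has its target in $L^+$. □

### B. Proof of Theorem 1

A ball of radius $r$ has at most $\sum_{i=0}^r\theta^i$ nodes.

For $g_n$, the subgraph of a target in $L^+=L$ contains $s$, so the target has an endpoint in $\Gamma_h(s)$.

For $g_p$, deleting $(s,q)$ from a path of length at most $k$ leaves two pieces, one of length at most $\lfloor(k-1)/2\rfloor=h-1$. So every target in $L^+$ has an endpoint in $\Gamma_{h-1}(s)\cup\Gamma_{h-1}(q)$.

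Multiplying the sizes of these node sets by $(1+\lambda)\theta$ gives (2).

When $k=2$, a contextual neighbor joins one end of $(s,q)$ to another neighbor of the other end. Thus $|L|\le2(\theta-1)+1$. □

### C. Proof of Theorem 2

Fix the model parameters, and let $p_B$ be the output density for a batch $B$. We need two standard facts.

First, if $B$ and $B'$ share at least $m-M$ examples, their gradient sums $\mu,\mu'$ are at most $2CM$ apart. Completing the square gives

$$\Lambda_j(p_B,p_{B'})=e^{j(j-1)\|\mu-\mu'\|^2/(2\sigma^2)}\le b_j.\tag{4}$$

Second, for jointly random positive densities $p,p'$, Hölder's inequality gives $(\mathbb Ep)^j\le\mathbb E[p^j(p')^{1-j}]\,(\mathbb Ep')^{j-1}$ pointwise. Hence

$$\Lambda_j(\mathbb Ep,\mathbb Ep')\le\mathbb E\,\Lambda_j(p,p').\tag{5}$$

**The shuffle.** Fix two $M$-close training sets, in either order, and let $n\ge N$ be the larger size. Write each in $n$ slots, padding the smaller with blanks, so that a set $K$ of $(n-M)_+$ slots holds the same examples in both. Shuffle the slots uniformly, and let $B$ and $B'$ be the first $m$ examples of each set. The output densities are $P=\mathbb Ep_B$ and $Q=\mathbb Ep_{B'}$.

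Let $H$ be the event that one of the first $m$ slots is outside $K$. Its probability $\pi$ satisfies

$$0<\pi=1-\prod_{i=0}^{m-1}\Big(1-\frac{M}{n-i}\Big)_+\le\rho .$$

Outside $H$ we have $B=B'$. Therefore

$$\frac PQ=1+\pi(X-Y),\qquad X=\frac{\mathbb E[p_B\mid H]}{Q},\quad Y=\frac{\mathbb E[p_{B'}\mid H]}{Q}.$$

**The moments.** Call the examples in the first $(m-M)_+$ slots of $K$ the *core*. At most $M$ slots lie outside $K$, so both batches contain the core. The core depends only on the relative order of $K$, whereas $H$ depends only on the set of positions that $K$ occupies. They are therefore independent.

We can thus draw a core and complete it to two shuffles, one conditioned on $H$ and one unconditioned. All the resulting batches contain this core. Apply (4) and (5) to either batch of the first shuffle and the batch $B'$ of the second. With $\mathbb E_Q$ denoting integration against $Q$, this gives

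$$\mathbb E_QX^j\le b_j,\qquad \mathbb E_QY^j\le b_j .\tag{6}$$

Also $X,Y\ge0$ and $\mathbb E_QX=\mathbb E_QY=1$.

**The expansion.** For $t\ge-1$,

$$(1+t)^\alpha\le1+\alpha t+\binom\alpha2t^2+\sum_{j=3}^\alpha\binom\alpha j t_+^{\,j}.\tag{7}$$

For $t\ge0$ this is the binomial formula. For $t<0$ it is Taylor's theorem, since the second derivative of the left side is at most $\alpha(\alpha-1)$ on $[-1,0]$.

Take $t=P/Q-1=\pi(X-Y)$. Then $\mathbb E_Qt=0$. Since $t_+\le\rho X$, (6) gives $\mathbb E_Qt_+^{\,j}\le\rho^jb_j$. Since $(X-Y)^2$ is at most both $2(X-1)^2+2(Y-1)^2$ and $X^2+Y^2$, (6) also gives

$$\mathbb E_Qt^2\le\rho^2\min\{4(b_2-1),\,2b_2\}.$$

Integrating (7) against $Q$ now bounds $\Lambda_\alpha(P,Q)$ by (3).

**Composition.** This bound holds for every value of the model parameters. The joint density of $T$ releases is a product of conditional densities, so integrating from the last release to the first bounds its $\Lambda_\alpha$ by the $T$-th power of (3). If the training sets are random, (5) averages either bound over their coupling. □

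**Remark.** Gaussian noise entered only through (4). Suppose another mechanism satisfies $\Lambda_j(p_B,p_{B'})\le b_j$ and $p_B\le e^{\varepsilon(\infty)}p_{B'}$ on the same pairs of batches. Then $X$ and $Y$ are within a factor $e^{\varepsilon(\infty)}$ of each other, so $|t|\le\rho(e^{\varepsilon(\infty)}-1)X$. By (6), this gives the remaining entries of the minima in (1). The case $M=1$, where $\rho=m/N$, thus reproves all of [2, Theorem 9].

### D. Proof of Corollary 1

(a) Each node lies in at most $(1+\lambda)\theta$ targets. By Theorem 1 and Lemma 1(a), $M$ is a dependency bound.

(b) Adding a link to the input displaces at most one projected link at each endpoint, and adds at most the link itself. Performing the deletions first connects the two projections by at most three single-link changes through $\theta$-bounded graphs. Each change gives $M$-close training sets, so the first and last sets are $3M$-close. □

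### E. Proof of Proposition 1

(a) Take $\theta=7$, $\lambda=1$, $k=4$ and $h=2$, so that $M_{g_n}=M_{g_p}=910$. Join the roots $s,q$ of two complete 6-ary trees of depth 3. Consider the pairs with one node in each tree whose depths sum to 1, 2 or 3. Their number is

$$2\cdot6+3\cdot6^2+4\cdot6^3=984.$$

Each is a non-link joined by a path of length at most 4 through $(s,q)$. If sampled, it is therefore a contextual neighbor for both extraction functions.

With positive probability, every leaf samples the opposite root, and every node of depth 1 or 2 samples the opposite root and its six children. All 984 pairs are then targets.

(b) Take $g_p$ with $k=2$, and set $\theta=3$, $\lambda=1$, $m=8$ and $C=1$. By Theorem 1, $M=2\theta=6$ bounds the number of contextual neighbors in every projected graph. Let $G'$ be two disjoint copies of $K_4$, and let $G$ add a link $(s,q)$ between them.

Use the logistic loss with logit $w\,\phi(S_{uv})$, where $\phi=2$ if the subgraph has four links and $\phi=-2$ otherwise. At $w=0$, an example with label $y$ has gradient $(\tfrac12-y)\phi$.

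In $G'$, the subgraph of each positive example has four links and that of each negative example has none. Every gradient equals $-1$, so $Q$ is the density of $\mathcal N(-8,\sigma^2)$.

In $G$, the projection has positive probability of deleting one clique link at $s$ and one at $q$. In each clique, the four links adjacent to the deleted one then have subgraphs with two links, and hence gradient $+1$. These eight examples form the batch with positive probability. So $P$ is at least $c$ times the density of $\mathcal N(8,\sigma^2)$, for some $c>0$ independent of $\alpha$, and

$$\Lambda_\alpha(P,Q)\ge c^\alpha e^{\alpha(\alpha-1)16^2/(2\sigma^2)}.$$

For every $\rho\le1$, the right side of (1) is at most $2^{\alpha+1}e^{\alpha(\alpha-1)12^2/(2\sigma^2)}$. For each $\sigma$, inequality (1) therefore fails for all large $\alpha$. □
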